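# Sequential Detection of Positive Correlation Patterns under a Sampling Constraint: Optimal Delay up to Logarithms under a Spectral Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—There are $p$ Gaussian sources, of which $m$ can be sampled at each time. They are independent until an unknown time. Afterwards, their correlation matrix is an unknown relabeling of a given matrix $\Sigma$ with nonnegative entries. An explicit index $R$ is defined by averaging the largest of three elementary statistics of $\Sigma$ over all sets of $m$ sources. Under a spectral condition, for large $p$ and any mean time to false alarm $\gamma\ge 1/R$, the minimax detection delay is shown to be $1/R$ up to powers of $\log(p\gamma)$. The condition does not restrict the shape of the correlation graph. It holds if $(m/p)\|\Sigma-I\|$ is polylogarithmically small, and also if no nonzero correlation is polylogarithmically small. The lower bound covers every adaptive sampling rule and every $2\le m\le p$. The upper bound is attained by sampling sets drawn uniformly at random.

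## I. INTRODUCTION

A change in the dependence among several sources can be seen only by sampling the right sources together. When there are many sources and few can be sampled, most of the detection delay may be spent searching for them.

Chaudhuri, Fellouris and Tajer [1] studied this problem with two samples per time instant and showed that a round robin CUSUM rule is first-order optimal as the false alarm rate vanishes. In [2] they allowed $m$ samples and asked when such a simple rule is statistically efficient. Other optimality results under sampling control appear in [3], [4], [5]. In these asymptotics the number of sources is fixed, and the search is a remainder term. In [1], the bound on this remainder is of order $p^2$ when few pairs are correlated, while the leading term is of order $\log\gamma$. Unless $\gamma$ is enormous, the remainder is the larger term.

In this paper we determine, up to logarithmic factors, how the cost of the search depends on the sampling budget and on the entire correlation pattern. We assume that the correlations are nonnegative and satisfy the spectral condition (4) below, and that the pattern is known but its location is not. For large $p$ and $\gamma\ge1/R$, the minimax delay $D^*$ satisfies

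$$\frac{1}{2RL^{7}}\le D^*\le \frac{C\,L^{7}\log^2(p\gamma)}{R},\qquad L:=\log\frac pR, \tag{1}$$

where $R$ is the index defined in (3) and $C$ is an absolute constant. The rule that attains the upper bound never uses the data to decide what to sample. Thus, for these patterns, adaptive sampling gains at most a power of $\log(p\gamma)$. The rule also handles a finite list of candidate patterns, at a cost logarithmic in the length of the list.

The closest earlier work is of two kinds. The first concerns specific patterns. Arias-Castro, Bubeck and Lugosi [6] test for a set of $s$ sources with common correlation $\rho$ when all sources are observed. Castro, Lugosi and Savalle [7] allow adaptive sampling under a total budget. When $s\rho\to0$, they show that order $p/(s^2\rho^2)$ readings are necessary and that order $p\log(p/s)/(s\rho^2)$ suffice. Dagan and Shamir [8] treat a single pair under memory and communication constraints. The second kind concerns subgraphs planted in a random graph. For a fully observed dense graph, Elimelech and Huleihel [9] show that subgraph density, maximum degree and edge count govern detection. Our three statistics are weighted analogues of theirs. Versions with single-edge queries are studied in [10], [11].

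The main difficulty is the lower bound. A sampling rule can collect a large amount of information about the location of the pattern before it can detect the change, and it might use this information to steer its samples. We rule out effective steering with one supermartingale that controls the posterior probabilities of all partial placements of the pattern. The resulting property is a form of spreadness in the sense of [12]. We also use the change-point argument of Lai [13], Gaussian hypercontractivity [14], and the moment method of Janson, Oleszkiewicz and Ruciński [15].

## II. PROBLEM FORMULATION

A *pattern* is a positive definite $p\times p$ matrix $\Sigma\ne I_p$ with unit diagonal and nonnegative entries. We call its indices *labels*. A permutation $\pi$ of $[p]$ places label $a$ at source $\pi(a)$. For a matrix $M$ indexed by labels, we define $M^\pi$ by $M^\pi_{\pi(a)\pi(b)}:=M_{ab}$.

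The vectors $\mathbf X(1),\mathbf X(2),\dots$ are independent, centered and Gaussian. Their covariance is $I_p$ up to an unknown time $\nu\ge0$ and $\Sigma^\pi$ afterwards. We write $\mathbb P_\nu^{\Sigma^\pi}$ for this law, and $\mathbb P_\infty$ when there is no change.

Fix $2\le m\le p$. At time $t$ we observe the coordinates of $\mathbf X(t)$ in a set $S_t$ of $m$ sources. Let $\mathcal F_t$ be generated by the observations and by any auxiliary random variables drawn up to time $t$. A *policy* $(S,T)$ consists of $\mathcal F_{t-1}$-measurable sets $S_t$ and a stopping time $T\ge1$. Let $\Delta(\gamma)$ be the class of policies with $\mathbb E_\infty[T]\ge\gamma$. We use Lorden's criterion [16] and its minimax value over the location:

$$D^{\Sigma^\pi}(S,T):=\sup_{\nu\ge0}\operatorname{esssup}\,\mathbb E_\nu^{\Sigma^\pi}[T-\nu\mid\mathcal F_\nu,T>\nu],\qquad D^*:=\inf_{(S,T)\in\Delta(\gamma)}\max_\pi D^{\Sigma^\pi}(S,T). \tag{2}$$

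## III. NOTATIONS AND STATISTICS

Throughout, $p$ exceeds an absolute constant. The letter $C$ denotes absolute constants, and all $O(\cdot)$ and $o(1)$ terms are uniform as $p\to\infty$. We write $M_V$ for a principal submatrix, $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. The spectral norm of a nonnegative matrix is increasing in its entries.

Let $\Theta:=\Sigma-I_p$ and $\delta:=m/p$. For a set $B$ of $m$ labels, define

$$\Lambda_1(B):=\max_{\emptyset\ne V\subseteq B}\frac{\|\Theta_V\|_F^2}{|V|},\quad \Lambda_2(B):=\max_{a\in B}\frac1m\Big(\sum_{b\in B}\Theta_{ab}\Big)^2,\quad \Lambda_3(B):=\frac1{m^2}\Big(\sum_{a,b\in B}\Theta_{ab}\Big)^2 .$$

Let $\mathsf B$ be a uniformly random set of $m$ labels. The index of the pattern is

$$R:=\mathbb E\,\Lambda(\mathsf B),\qquad \Lambda:=\min\{1,\max\{\Lambda_1,\Lambda_2,\Lambda_3\}\}. \tag{3}$$

Set $L:=\log(p/R)\ge\log p$ and $k:=\lceil2L\rceil$. An entry of $\Theta$ is *strong* if it exceeds $L^{-3}$. Let $\Theta^w$ be $\Theta$ with its strong entries replaced by zero. Our spectral condition is

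$$\delta\max\Big\{\|\Theta^w\|,\ \max_a\sum_b(\Theta^w_{ab})^2\Big\}\le L^{-5}. \tag{4}$$

It holds if every nonzero correlation is strong. It also holds if $\delta\|\Theta\|\le L^{-5}$, because $\Sigma^2\preceq\|\Sigma\|\Sigma$ gives $\sum_b\Theta_{ab}^2\le\|\Theta\|$.

Let $\mathsf B'$ contain each label independently with probability $\delta$. Since $m$ is a median of $|\mathsf B'|$, every increasing set function $f\ge0$ satisfies

$$\mathbb E f(\mathsf B)\le2\,\mathbb E f(\mathsf B'). \tag{5}$$

We use the following consequence of a theorem of Tropp [17]. If $M$ is a symmetric $p\times p$ matrix with zero diagonal and $r\ge2\log p$, then

$$(\mathbb E\|M_{\mathsf B'}\|^r)^{1/r}\le C\Big(r\max_{a,b}|M_{ab}|+\sqrt{\delta r}\,\max_a\|Me_a\|+\delta\|M\|\Big).$$

Under (4), this and (5) give

$$\mathbb E\|\Theta^w_{\mathsf B'}\|^{2k}\le(CL^{-2})^{2k},\qquad \mathbb E\|\Theta^w_{\mathsf B}\|^{2k}\le R/2. \tag{6}$$

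## IV. UNIVERSAL LOWER BOUND

*Theorem 4.1:* If $p$ exceeds an absolute constant, the pattern $\Sigma$ satisfies (4), and $\gamma\ge1/R$, then

$$D^*\ge\frac1{2RL^7}.$$

We assume (4) throughout this section. We first isolate the parts of the pattern that are conspicuous but rarely sampled. We then bound the effect of one observation, and finally follow the posterior over time.

### A. A decomposition of the pattern

Let $d_a:=\sum_b\Theta^w_{ab}$.

*Lemma 4.1:* There are an absolute constant $K\ge1$, numbers $h_a>0$, a set $H$ of fewer than $p/m$ labels, called *hubs*, and a symmetric set of pairs $\mathcal E\supseteq H\times H$ with the following properties. Let $\Theta^e$ equal $\Theta$ on $\mathcal E$ and zero elsewhere. Let $\Psi$ equal $\Theta^w$ off $\mathcal E$ and zero on $\mathcal E$.

(i) We have $h_a^2=KR$ for $a\notin H$, $\ \delta\sum_{a\in H}h_a^2\le CR$, and $\delta^2\|\Theta^e\|_F^2\le CR$.

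(ii) If $(a,b)\notin\mathcal E$ and $b\notin H$, then $\Theta_{ab}\le h_a$. Moreover,
$$\frac{\sqrt m}{p}d_a\le h_a\ \text{ for all }a,\qquad \frac m{p^2}\sum_ad_a\le C\sqrt R,\qquad\|\Psi\|_F^2\le Cp^2R.$$

(iii) The labels outside $H$ can be ordered so that $\delta\sum_{b\succ a}\Psi_{ab}^2\le CR$ for each $a\notin H$.

*Proof:* Let $\Lambda^\circ(B)$ be the maximum of $\max_{a,b\in B}\Theta_{ab}^2$ and of $\Lambda_1,\Lambda_2,\Lambda_3$ computed from $\Theta^w$. Each of the last three is at most $\|\Theta^w_B\|^2$. Hence $\Lambda^\circ(B)\le\Lambda(B)$ if $\|\Theta_B^w\|\le1$, and $\Lambda^\circ(B)\le\|\Theta_B^w\|^{2k}$ otherwise. By (6), $\mathbb E\Lambda^\circ(\mathsf B)\le2R$.

*Hubs.* Let $r:=\lceil p/m\rceil$, let $\theta_a$ be the $r$-th largest entry in row $a$ of $\Theta$, and set $y_a^2:=\theta_a^2+md_a^2/p^2$. Given $a\in\mathsf B$, the set $\mathsf B$ meets the $r$ largest off-diagonal entries of that row with probability at least $1-e^{-1/2}$. Also, $\sum_{b\in\mathsf B}\Theta^w_{ab}$ has conditional mean at least $\delta d_a/2$. Thus $\mathbb E[\sqrt{\Lambda^\circ}\mid a\in\mathsf B]\ge y_a/C$.

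Let $|V|\le r$ and $N:=|\mathsf B\cap V|$. Then $\mathbb E[N\mid a\in\mathsf B]\le2$ for $a\in V$. By Cauchy–Schwarz,

$$2R\ge\delta\sum_{a\in V}\mathbb E\Big[\frac{\Lambda^\circ}N\,\Big|\,a\in\mathsf B\Big]\ge\frac\delta C\sum_{a\in V}y_a^2 .$$

Set $H:=\{a:y_a^2>KR\}$ and $h_a^2:=\max\{y_a^2,KR\}$. For large $K$, the display shows that $H$ cannot contain $r$ labels. It therefore applies to $V=H$.

*Exceptional pairs.* Let $\mathcal E_0$ consist of the unordered pairs with $\Theta_{ab}^2>\max\{\theta_a^2,\theta_b^2,KR\}$. Each label belongs to fewer than $r$ of them. Take $\mathcal E_1\subseteq\mathcal E_0$ with $|\mathcal E_1|\le r^2$, and let $N$ count its members inside $\mathsf B$. Each member lies in $\mathsf B$ with probability at least $\delta^2/2$. Given this event, $N$ has mean at most $1+2r\delta+r^2\delta^2\le9$. By Jensen's inequality,

$$2R\ge\sum_{\{a,b\}\in\mathcal E_1}\Theta_{ab}^2\,\mathbb E\frac{\mathbb 1\{a,b\in\mathsf B\}}N\ge\frac{\delta^2}{18}\sum_{\{a,b\}\in\mathcal E_1}\Theta_{ab}^2 .$$

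For $K>36$ this forces $|\mathcal E_0|<r^2$, so the bound applies to $\mathcal E_0$ itself. Let $\mathcal E$ consist of $\mathcal E_0$, in both orders, and $H\times H$. A pair of hubs outside $\mathcal E_0$ has $\Theta_{ab}^2\le h_a^2+h_b^2$, and $\delta|H|<1$. This proves (i). The first two bounds of (ii) hold by construction. The third follows by applying Jensen's inequality to $\Lambda_3$ computed from $\Theta^w$.

*Ordering.* If $|V|\ge1/\delta$, then

$$2R\ge\mathbb E\frac{\|\Theta^w_{V\cap\mathsf B}\|_F^2}{\max\{1,|V\cap\mathsf B|\}}\ge\frac{\delta^2\|\Theta^w_V\|_F^2}{2(2+\delta|V|)}\ge\frac{\delta\|\Theta_V^w\|_F^2}{6|V|}.$$

Taking $V=[p]$ completes (ii). If $|V|<1/\delta$ and $V\cap H=\emptyset$, then $\|\Psi_V\|_F^2\le KR|V|/\delta$ by (ii). Hence every nonempty set $V$ of non-hubs contains a label $a$ with $\delta\sum_{b\in V}\Psi_{ab}^2\le CR$. Removing such labels one at a time gives (iii). ∎

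Call a set $B$ of $m$ labels *good* if

- (G1) $\sum_{b\in B,\,b\succ a}\Psi_{ab}^2\le L^2R$ for every $a\notin H$;
- (G2) $\mathbb E\|\Psi_{B\cup\mathsf B'}\|^{2k}\le L^{-3k}$;
- (G3) $\|\Theta^e_B\|_F\le1/4$.

In particular, a good set has $\|\Psi_B\|\le L^{-3/2}$.

### B. The effect of one observation

Fix the sources at which the hubs are placed, and consider only permutations that agree with this choice. A *placement* $U$ is an injective partial map from the other labels to the other sources. We write $\pi\supseteq U$ if $\pi$ extends $U$.

For a set $S$ of $m$ sources, let $H_S$ be the set of hubs placed in $S$, and define

$$g(S):=(1+|H_S|)\Big(KR+\sum_{a\in H_S}h_a^2\Big),\qquad c(S):=L^6g(S).$$

Set $q:=\lceil2\log p\rceil$ and $\lambda:=e^5$. Let $\ell_A$ be the density of $\mathcal N(0,I+A)$ with respect to $\mathcal N(0,I)$. Norms of functions are taken under $\mathcal N(0,I)$.

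*Lemma 4.2:* Suppose $c(S)\le1$. Let $\mu$ be a finite measure, of total mass $|\mu|$, on permutations $\pi\supseteq U$ for which $\pi^{-1}(S)$ is good. Suppose that

$$\mu(\pi\supseteq U')\le M(\lambda/p)^{|U'\setminus U|}\quad\text{for every placement }U'\supseteq U.$$

Then

$$\Big\|\int\ell_{\Psi^\pi_S}\,d\mu\Big\|_q^2\le|\mu|^2+M^2\big(e^{c(S)(|U|+1)}-1\big).$$

*Proof:* Write $g:=g(S)$, $u:=|U|+1$ and $\kappa:=e\lambda^2q=O(L)$. Note that $R\le g\le L^{-6}$ and $|\mu|\le M$.

*Step 1: reduction to closed walks.* The Ornstein–Uhlenbeck operator with correlation $q^{-1/2}$ maps $\ell_{qA}$ to $\ell_A$, and it is a contraction from $L^2$ to $L^q$ [14]. Put $A:=q\Psi_S^\pi$ and $A':=q\Psi_S^{\pi'}$. Both have norm at most $1/2$. A Gaussian integral gives $\langle\ell_A,\ell_{A'}\rangle=\det(I-AA')^{-1/2}$, so

$$\Big\|\int\ell_{\Psi_S^\pi}d\mu\Big\|_q^2\le\iint\exp\Big(\sum_{j\ge1}\frac{\operatorname{tr}(AA')^j}{2j}\Big)d\mu\,d\mu\le e^{g}\iint e^Z\,d\mu\,d\mu, \tag{7}$$

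where $Z$ is the sum over $j\le k$. The last step holds because the omitted terms total at most $\sum_{j>k}4^{1-j}q^2\|\Psi\|_F^2\le g$.

A *configuration* is a subset of $S$ in which each source carries two labels, one for $\pi$ and one for $\pi'$. Its size is its number of sources. Let $J_0$ be the configuration prescribed on $S$ by the hubs and by $U$. A configuration $J\supseteq J_0$ is *feasible* if some pair in the support of $\mu\otimes\mu$ extends it. The pairs that extend $J$ have mass at most $M^2(\lambda/p)^{2|J\setminus J_0|}$.

Expanding the traces writes $Z$ as a sum over labelled closed walks $\omega$ of length $2j\le2k$. Each term is a weight $w(\omega)\ge0$ times the indicator that $(\pi,\pi')$ extends the configuration of $\omega$. Let $u_J$ be one plus the number of sources in $J$ that do not hold hubs. We claim that every feasible $J$ satisfies

$$\sum_{\omega:\ J\cup\omega\text{ feasible}}w(\omega)\Big(\frac{e\lambda^2}{p^2}\Big)^{|\omega\setminus J|}\le\eta\,u_J,\qquad\eta:=CL^4g. \tag{8}$$

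*Step 2: walks that avoid $J$.* These use no hubs. Group the walks of length $2j$ according to which visits are to the same source. There are at most $(2j)^{2j}$ groups. In a group with $s$ distinct sources, the odd steps and the even steps form multigraphs $G$ and $G'$ on $s$ vertices. Each has $j$ edges and no isolated vertex.

Let $\hom(G)$ be the sum, over all assignments of non-hub labels to the vertices, of the product of $\Psi$ along the edges. The group contributes at most $\kappa^{2j}(m/p^2)^s\hom(G)\hom(G')$.

List the edges of $G$ and sum out the labels from the last edge backwards, attaching a factor $\sqrt m/p$ to each vertex. An edge introduces two, one or no new vertices. By Lemma 4.1(ii), it contributes a factor at most $C\sqrt R$ in each case. Thus $(\sqrt m/p)^s\hom(G)\le(C\sqrt R)^j$, and likewise for $G'$. Since $k^2\kappa^2R=O(L^{-2})$, these walks contribute at most

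$$\sum_{j\le k}(Cj^2\kappa^2R)^j\le C\kappa^2R.$$

*Step 3: walks that meet $J$.* Let $V$ be the set of first labels in $J$. It lies in a good set. Adjoin $m$ auxiliary indices to $J$, and give them the labels of a uniformly random ordered $m$-subset of $[p]$. Replace any auxiliary label in $V\cup H$ by a null label, whose row of $\Psi$ is zero. Let $N$ be the matrix $\kappa\Psi$ read at the labels of $J$ and of the auxiliary indices. Construct $N'$ independently from the second labels of $J$.

Identify the sources in $S\setminus J$ with distinct auxiliary indices. Prescribed distinct labels on $s$ of them occur in both constructions with probability at least $p^{-2s}$. A walk of length $2j$ has $s\le2j$, and it can meet $J$ at any of its $2j$ visits. Since $(NN')^j$ and $(N'N)^j$ have the same diagonal, the contribution to (8) is at most

$$\mathbb E\sum_{j\le k}\sum_{i\in J}\big((NN')^j\big)_{ii}. \tag{9}$$

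For $i\in J$, let $x_i$ be the auxiliary part of column $i$ of $N$, and let $s_i$ be the sum of its entries. Define

$$\alpha:=\|N_J\|_F^2,\qquad\beta:=\frac1m\sum_{i\in J}s_i^2,\qquad\phi:=\frac1m\|N\|_F^2,$$

and define the primed quantities from $N'$. We bound them in turn.

- By (G1) and Lemma 4.1(ii), and since $\Psi$ vanishes on $H\times H$, we have $\alpha\le2\kappa^2(L^2R+\sum_{a\in H_S}h_a^2)u_J$.
- If $i$ has label $a$, then $\mathbb Es_i^2\le\kappa^2(\delta^2d_a^2+\delta ph_a^2)\le2\kappa^2mh_a^2$.
- The matrix $N$ has at most $2m$ rows. Charge each entry between non-hubs to its earlier label, and use (G1) for the later labels in $V$ and Lemma 4.1(iii) for the auxiliary ones. Bound the entries at hubs by Lemma 4.1(ii). This gives $\mathbb E\phi\le C\kappa^2(L^2R+\sum_{a\in H_S}h_a^2)$.

As $|J|\le(1+|H_S|)u_J$, we obtain

$$\mathbb E[\alpha+\beta+|J|\phi]\le C\kappa^2L^2g\,u_J, \tag{10}$$

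and the same bound holds for the primed quantities.

Averaging over the order of the auxiliary labels turns $\langle x_i,x_i'\rangle$ into $s_is_i'/m$. Hence the term $j=1$ of (9) is at most $\mathbb E[\alpha+\alpha'+\beta+\beta']/2$.

Let $\zeta:=\max\{\|N\|,\|N'\|\}$, which does not depend on these orders. On $\{\zeta\le1/2\}$ and for $j\ge2$,

$$\big((NN')^j\big)_{ii}\le4^{2-j}\big(\|N'Ne_i\|^2+\|NN'e_i\|^2\big).$$

On the same event, $\sum_{i\in J}\|N'Ne_i\|^2\le\alpha+2\sum_{i\in J}\|N'x_i\|^2$. Now average over the auxiliary order in $N$, holding $N'$ fixed. The entries of $(N')^2$ are nonnegative, so the average of $\|N'x_i\|^2$ is at most

$$\frac{\|x_i\|^2}m\|N'\|_F^2+\frac{s_i^2}{m(m-1)}\,m\|N'\|^2\le\phi'+\frac{s_i^2}m .$$

The same argument applies with $N$ and $N'$ exchanged. By (10), the terms $j\ge2$ contribute at most $C\kappa^2L^2g\,u_J$ on $\{\zeta\le1/2\}$.

On $\{\zeta>1/2\}$ we use $\operatorname{tr}(NN')^j\le(2\zeta)^{2k}\kappa^2\|\Psi\|_F^2$. By (G2) and (5),

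$$\mathbb E(2\zeta)^{2k}\le4(2\kappa L^{-3/2})^{2k}\le e^{-2k}.$$

This event therefore contributes at most $Cke^{-2k}\kappa^2p^2R\le\kappa^2R$. This proves (8).

*Step 4: moments of $Z$.* Expand $\iint Z^n$ over tuples $\omega_1,\dots,\omega_n$ whose union with $J_0$ is feasible. Put $J_l:=J_{l-1}\cup\omega_l$ and $s:=|J_n\setminus J_0|$. Since $u_{J_l}\le u+s$, the term of one tuple is at most

$$M^2e^{-s}(u+s)^n\prod_{l=1}^n\frac{w(\omega_l)\,(e\lambda^2/p^2)^{|\omega_l\setminus J_{l-1}|}}{u_{J_{l-1}}}.$$

We have $e^{-s}(u+s)^n\le u^n+n^n$ for all $s\ge0$. Summing over $\omega_n,\dots,\omega_1$ with (8) gives $\iint Z^n\le M^2\eta^n(u^n+n^n)$. As $\eta=O(L^{-2})$,

$$\iint(e^Z-1)\,d\mu\,d\mu\le M^2(e^{\eta u}-1+6\eta)\le M^2(e^{7\eta u}-1).$$

The right side of (7) is therefore at most $|\mu|^2+M^2(e^{g+7\eta u}-1)$, and $g+7\eta u\le c(S)u$. ∎

### C. Proof of Theorem 4.1

Let $n:=\lfloor1/(RL^7)\rfloor$. The delay is at least one, so we may assume $n\ge1$. Fix a policy in $\Delta(\gamma)$. As in [13], there is $\nu$ such that $\mathbb P_\infty(T>\nu)>0$ and

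$$\mathbb P_\infty(T\le\nu+n\mid T>\nu)\le n/\gamma\le L^{-7}. \tag{11}$$

Otherwise $\mathbb P_\infty(T>jn)<(1-n/\gamma)^j$ for all $j\ge1$, which would give $\mathbb E_\infty T<\gamma$.

Condition on $\{T>\nu\}$ and count time from $\nu$. The law of the initial history does not depend on $\pi$. Draw $\pi$ uniformly, and let $\mathbb P$ be the resulting joint law after the change. Under $\mathbb P_\infty$, let $\pi$ be independent of the data. It suffices to show that $\mathbb P(T\le n)\le1/2$, since then some $\pi$ has delay at least $(n+1)/2$.

*Step 1: a truncated posterior.* Condition on the positions of the hubs. Let $\Gamma_t:=\sum_{s\le t}c(S_s)$ and $B_t:=\pi^{-1}(S_t)$. Every $\pi$ is *alive* at time $0$, and $\mu_0$ is the conditional law of $\pi$. Recursively, $\pi$ is alive at time $t$ if $B_t$ is good and the event

$$\mathcal G_t:=\{\pi\text{ is alive at }t-1,\ \Gamma_t\le1,\ \Phi_{t-1}\le e^q\}$$

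occurs, where

$$\mu_t(\pi):=\mu_0(\pi)\,\mathbb 1\{\pi\text{ alive at }t\}\prod_{s\le t}\ell_{\Psi^\pi_{S_s}}\big(\mathbf X_{S_s}(s)\big),$$

$$Z_U(t):=p^{|U|}\mu_t(\pi\supseteq U),\qquad\Phi_t:=\sum_Ue^{-3q|U|-q(|U|+1)\Gamma_t}Z_U(t)^q .$$

The sum is over all placements. Whether $\pi$ is alive at $t$ is determined by $\pi$ and $\mathcal F_{t-1}$.

*Step 2: $\Phi_t$ is a $\mathbb P_\infty$-supermartingale with $\Phi_0\le e$.* At least $p/2$ labels are not hubs, so $Z_U(0)\le(2e)^{|U|}$. Hence $\Phi_0\le(1+e^{-q})^{p^2}\le e$.

If $\Gamma_t>1$, then $\Phi_t=0$. Otherwise, write $Z_U:=Z_U(t-1)$ and

$$a_U:=e^{-c(S_t)(|U|+1)},\qquad M_U:=\max_{U'\supseteq U}\lambda^{-|U'\setminus U|}Z_{U'}.$$

Apply Lemma 4.2 to $p^{|U|}\mu_{t-1}$, restricted to the permutations that extend $U$ and are alive at $t$. It gives

$$a_U\,\mathbb E_\infty[Z_U(t)^q\mid\mathcal F_{t-1}]^{2/q}\le a_UZ_U^2+(1-a_U)M_U^2 .$$

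Raise this to the power $q/2$ and use convexity. Bound the maximum in $M_U^q$ by a sum, and multiply by $a_U^{q/2}\le a_U$. We obtain

$$a_U^q\,\mathbb E_\infty[Z_U(t)^q\mid\mathcal F_{t-1}]\le a_UZ_U^q+(1-a_U)\sum_{U'\supsetneq U}e^{-5q|U'\setminus U|}Z_{U'}^q .$$

For $U\subseteq U'$ we have $1-a_U\le1-a_{U'}$. Also, the weight of $U$ in $\Phi_{t-1}$ is at most $e^{4q|U'\setminus U|}$ times that of $U'$. After summing over $U$, the term of $U'$ in $\Phi_{t-1}$ is therefore multiplied by at most

$$a_{U'}+(1-a_{U'})\big((1+e^{-q})^p-1\big)\le1 .$$

*Step 3: the sampled labels remain spread.* Define a second joint law $\mathbb Q$ with $\pi$ uniform. Under $\mathbb Q$, the observation at time $t$ has covariance $I+\Psi^\pi_{S_t}$ if $\pi$ is alive at $t$, and covariance $\Sigma^\pi_{S_t}$ otherwise. Probabilities under $\mathbb Q$ on the event that $\pi$ is alive at $t$ are obtained by integrating $\mu_t$ under $\mathbb P_\infty$.

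If $\Gamma_t\le1$ and $\Phi_{t-1}\le e^q$, the definition of $\Phi$ gives $\mu_{t-1}(\pi\supseteq U)\le e^2(\lambda/p)^{|U|}$ for every $U$. For a set $V$ of labels, sum this over the at most $m^{|V\setminus H|}$ placements of $V\setminus H$ in $S_t$. Then average over the positions of the hubs, which are independent of $S_t$ under $\mathbb P_\infty$. This yields

$$\mathbb Q(\mathcal G_t,\ V\subseteq B_t)\le e^2(\lambda\delta)^{|V|}. \tag{12}$$

We use (12) to bound the probability that $\mathcal G_t$ occurs and $B_t$ is not good.

For (G1), fix $a\notin H$ and put $z_b:=\Psi_{ab}^2/(KR)\in[0,1]$ for $b\succ a$. Expanding the product and using Lemma 4.1(iii),

$$\mathbb E_{\mathbb Q}\Big[\mathbb 1_{\mathcal G_t}\prod_{b\succ a}\big(1+(e^{z_b}-1)\mathbb 1\{b\in B_t\}\big)\Big]\le e^2\exp\Big(2\lambda\delta\sum_bz_b\Big)\le C .$$

By Markov's inequality and a union bound, (G1) fails on $\mathcal G_t$ with probability at most $Cpe^{-L^2/K}$.

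For (G2), inequality (12) gives $\mathbb Q(\mathcal G_t,V\subseteq B_t\cup\mathsf B')\le e^2((\lambda+1)\delta)^{|V|}$ for an independent $\mathsf B'$. A closed walk of length $2k$ visits at most $2k$ labels. Expanding the trace and using (6),

$$\mathbb E_{\mathbb Q}\big[\mathbb 1_{\mathcal G_t}\operatorname{tr}(\Psi_{B_t\cup\mathsf B'})^{2k}\big]\le e^2(\lambda+1)^{2k}\,\mathbb E\operatorname{tr}(\Psi_{\mathsf B'})^{2k}\le p(CL^{-2})^{2k}.$$

So (G2) fails on $\mathcal G_t$ with probability at most $p(C/L)^k$.

For (G3), inequality (12) and Lemma 4.1(i) give

$$\mathbb E_{\mathbb Q}\big[\mathbb 1_{\mathcal G_t}\|\Theta^e_{B_t}\|_F^2\big]\le CR. \tag{13}$$

Since $np\le e^L$ and $nR\le L^{-7}$, these three bounds imply

$$\sum_{t\le n}\mathbb Q(\mathcal G_t,\ B_t\text{ is not good})=o(1). \tag{14}$$

*Step 4: an early alarm is unlikely under $\mathbb Q$.* Let $\sigma$ be the first $t\in\{0,\dots,n\}$ at which $T=t$, or $\Phi_t>e^q$, or $t<n$ and $\Gamma_{t+1}>1$. Set $\sigma=\infty$ if there is no such time. Given the positions of the hubs, $\sigma$ is a stopping time.

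Under $\mathbb P_\infty$, one hub lies in $S_t$ with probability $\delta$, and two do so with probability at most $\delta^2$. Lemma 4.1(i) and $\delta|H|<1$ give $\mathbb E_\infty g(S_t)\le CR$, and hence $\mathbb E_\infty\Gamma_n\le C/L$. By (11) and the maximal inequality for $\Phi$,

$$\mathbb P_\infty(\sigma\le n)\le L^{-7}+e^{1-q}+C/L=o(1).$$

We always have $Z_\emptyset(t)^q\le e^q\Phi_t$. Optional stopping therefore bounds the $L^2(\mathbb P_\infty)$ norm of $Z_\emptyset(\sigma\wedge n)$ by $e^2$. Thus

$$\mathbb Q(\sigma\le n,\ \pi\text{ alive at }\sigma)=\mathbb E_\infty[Z_\emptyset(\sigma)\mathbb 1\{\sigma\le n\}]\le e^2\,\mathbb P_\infty(\sigma\le n)^{1/2}=o(1).$$

If $T\le n$, then $\sigma\le n$. In that case, either $\pi$ is alive at $\sigma$ or one of the events in (14) occurs. Hence $\mathbb Q(T\le n)=o(1)$.

*Step 5: from $\mathbb Q$ to $\mathbb P$.* Suppose that $\pi$ is alive at $t$. Then $c(S_t)\le1$, so $h_a\le L^{-3}$ for every $a\in B_t$. By Lemma 4.1(ii), every strong pair in $B_t$ belongs to $\mathcal E$. Therefore

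$$\Theta_{B_t}=\Psi_{B_t}+\Theta^e_{B_t}.$$

Both $I+\Psi_{B_t}$ and $I+\Theta_{B_t}$ have their spectrum in $[1/2,3/2]$. The Kullback–Leibler divergence between the corresponding Gaussian laws is thus at most $C\|\Theta^e_{B_t}\|_F^2$. When $\pi$ is not alive, the conditional laws of the observation under $\mathbb Q$ and $\mathbb P$ coincide.

By the chain rule and (13), the divergence of $\mathbb Q$ from $\mathbb P$ up to time $n$ is at most $CnR=o(1)$. Pinsker's inequality gives $\mathbb P(T\le n)=o(1)$, which proves the theorem. ∎

## V. PROPOSED PROCEDURE

Let $\mathcal C$ be a finite list of candidate patterns. For a large absolute constant $C_1$, set

$$A:=\log\big((p+1+|\mathcal C|)\gamma\big),\qquad n_i:=\lceil C_1A\,2^i\rceil,\quad0\le i\le\lceil3A\rceil .$$

The procedure runs one *track* for each $i$, and time instants are assigned to the tracks in round robin order. Track $i$ proceeds in *stages*. In each stage it draws a fresh, uniformly random set $S$ of $m$ sources and samples it $n=n_i$ times. At the end of the stage, an alarm is raised if either of the following holds.

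- *Variance test.* We have $\sum_t\langle v,\mathbf X_S(t)\rangle^2\ge n+2\sqrt{nA}+2A$ for one of the $m+1$ unit vectors
$$v=\frac{\mathbf 1_S}{\sqrt m}\qquad\text{or}\qquad v=\frac1{\sqrt2}\Big(e_j+\frac{\mathbf 1_{S\setminus\{j\}}}{\sqrt{m-1}}\Big),\quad j\in S.$$

- *Scan test.* For some $\Sigma\in\mathcal C$, some set $V$ of at least two labels, and some injection of $V$ into $S$, the log-likelihood ratio of $\mathcal N(0,\Sigma_V)$ against $\mathcal N(0,I)$ on the corresponding sources is at least $A+3|V|\log p$.

Both tests use only the observations of that stage. We denote this policy by $(\tilde S,\tilde T)$.

*Theorem 5.1:* For every $\gamma\ge1$, we have $(\tilde S,\tilde T)\in\Delta(\gamma)$. If $p$ exceeds an absolute constant, then for every $\Sigma\in\mathcal C$ that satisfies (4) and $\gamma\ge1/R$,

$$\max_\pi D^{\Sigma^\pi}(\tilde S,\tilde T)\le\frac{CA^2L^7}R .$$

With $\mathcal C=\{\Sigma\}$, this and Theorem 4.1 give (1).

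*Proof:* We first control false alarms. We have $\mathbb P(\chi_n^2\ge n+2\sqrt{nA}+2A)\le e^{-A}$ [18]. For each pattern there are at most $p^{2s}$ injections from sets of $s$ labels, and each likelihood ratio has $\mathbb P_\infty$-mean one. A stage therefore raises a false alarm with probability at most

$$(m+1)e^{-A}+|\mathcal C|e^{-A}\sum_{s\ge2}p^{-s}\le1/\gamma .$$

The stages are independent, and at most one ends at each time. Hence $\mathbb E_\infty\tilde T\ge\gamma$.

Next we select a track. Define

$$\Lambda^*(B):=\begin{cases}L^{-6}&\text{if }B\text{ contains a strong pair},\\ \Lambda(B)&\text{if it contains none and }\|\Theta_B\|\le1,\\0&\text{otherwise.}\end{cases}$$

By (6), $\mathbb E\Lambda^*(\mathsf B)\ge R/(2L^6)$. Values below $R/(4L^6)$ account for at most half of this mean, and the other values lie in $O(L)$ dyadic intervals. So there is $\vartheta=2^{-i}\ge R/(8L^6)$ such that

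$$\vartheta\,P\ge\frac R{CL^7},\qquad P:=\mathbb P(\Lambda^*(\mathsf B)\ge\vartheta). \tag{15}$$

Since $\gamma\ge1/R$, we have $L\le A$, and hence $i\le\lceil3A\rceil$.

Consider a post-change stage of track $i$ in which $B=\pi^{-1}(S)$ satisfies $\Lambda^*(B)\ge\vartheta$. At least one of two cases occurs.

In the first case, some $V\subseteq B$ has $\|\Theta_V\|\le1$ and $\|\Theta_V\|_F^2\ge\vartheta|V|$. This includes the case of a strong pair. Recall that $\operatorname{tr}\Theta_V=0$ and that $x-\log(1+x)\ge x^2/4$ on $(-1,1]$. The log-likelihood ratio at the true location of $V$ thus has mean at least $n\|\Theta_V\|_F^2/8$, and its variance is $n\|\Theta_V\|_F^2/2$. Moreover, $n\|\Theta_V\|_F^2\ge C_1A|V|$, while the threshold is at most $4A|V|$. By Chebyshev's inequality, the scan test raises an alarm with probability at least $1/2$.

In the second case, $\max\{\Lambda_2(B),\Lambda_3(B)\}\ge\vartheta$. Because $\Theta$ is nonnegative, one of the variables $\langle v,\mathbf X_S\rangle$ has variance at least $1+\sqrt\vartheta$. With probability at least $1/2$, its sum of squares is at least

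$$(1+\sqrt\vartheta)(n-2\sqrt n)\ge n+\sqrt{C_1An}-4\sqrt n,$$

which exceeds the threshold of the variance test.

Every stage of track $i$ whose set is drawn after the change therefore raises an alarm with probability at least $P/2$, whatever the history. Each stage spans $O(An_i)$ time instants. Allowing for the stage in progress at the change, the conditional expected delay is at most

$$CAn_i(1+2/P)\le\frac{CA^2}{\vartheta P}.$$

The result follows from (15). ∎

## VI. EXAMPLES

We first return to the model of [1], now with an arbitrary sampling budget.

*Corollary 6.1:* Fix $\rho\in(0,1)$, and let $p$ be large enough depending on $\rho$. Let $\Sigma$ be a pattern with off-diagonal entries in $\{0,\rho\}$, and let $\mathcal A$ be its set of correlated pairs. Then (4) holds and, with constants depending only on $\rho$,

$$R\asymp\min\{1,\ m^2|\mathcal A|/p^2\}.$$

If $\mathcal C$ contains only a pattern with one pair of correlation $\rho$, then $(\tilde S,\tilde T)$ has delay $O_\rho(R^{-1}\log^2(p\gamma))$ simultaneously for all such $\Sigma$.

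*Proof:* All nonzero correlations are strong, so (4) holds. Let $P$ be the probability that $\mathsf B$ contains a correlated pair. Then

$$\rho^2P\le R\le P\le\min\{1,\delta^2|\mathcal A|\}.$$

If all degrees in the correlation graph are at most $8/(\rho^2\delta)$, the second moment method gives

$$P\ge\frac{\delta^2|\mathcal A|/2}{1+16\rho^{-2}+\delta^2|\mathcal A|}.$$

Otherwise, fix a label of larger degree. By Chebyshev's inequality, $\mathsf B$ contains at least $4/\rho^2$ of its neighbors with probability at least $1/2$. These neighbors cannot be pairwise uncorrelated, because an induced star with $d$ leaves has the eigenvalue $1-\rho\sqrt d$, which must be positive. So $P\ge1/2$.

For the last claim, apply the first case in the proof of Theorem 5.1 with $|V|=2$, on the track with $\rho^2/2<2^{-i}\le\rho^2$. ∎

For weak correlations, the shape of the pattern matters, and not only the number of correlated pairs. In the next two examples we assume $\gamma\ge1/R$, so that (1) applies.

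*A correlated group.* Suppose that $s\ge2$ sources have common correlation $\rho$. Put $x:=ms/p$ and assume $x\rho\le L^{-5}$. If $B$ contains $N\ge1$ of these labels, then

$$\Lambda_2\le\Lambda_1=\rho^2(N-1),\qquad\Lambda_3=\rho^2N^2(N-1)^2/m^2 .$$

Hypergeometric moments give $R\asymp\rho^2(\min\{x,x^2\}+x^4/m^2)$. There are three regimes.

| Size of the group | Optimal delay, up to logarithms |
|---|---|
| $s\le p/m$ | $p^2/(m^2s^2\rho^2)$ |
| $p/m\le s\le p/m^{1/3}$ | $p/(ms\rho^2)$ |
| $s\ge p/m^{1/3}$ | $p^4/(m^2s^4\rho^2)$ |

For known $\rho$, a list of $p-1$ patterns attains these rates without knowledge of $s$. The mean Kullback–Leibler divergence of a random set is of order $x^2\rho^2$. A lower bound based on this average, as in [7], is therefore too small by the factor $x$ in the middle regime.

*A star.* Suppose that one source has correlation $\rho$ with each of $d$ mutually independent sources. Put $x:=md/p$ and assume $\delta\rho\sqrt d\le L^{-5}$. If $B$ contains the center and $N$ leaves, then $\Lambda(B)\asymp\rho^2(\mathbb 1\{N\ge1\}+N^2/m)$. Otherwise $\Lambda(B)=0$. Hence

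$$R\asymp\frac mp\,\rho^2\Big(\min\{x,1\}+\frac{x^2}m\Big).$$

As $d$ grows from $p/m$ to $p/\sqrt m$, the optimal delay stays at $p/(m\rho^2)$ up to logarithms, although the number of correlated pairs grows by the factor $\sqrt m$.

These results leave several questions open. They do not cover negative correlations or patterns that violate (4). The powers of the logarithms have not been optimized, and when $\log\gamma$ is a power of $p$, the two sides of (1) are far apart. Finally, the scan test can require exponential computation, and outside Corollary 6.1 it needs a list of candidate patterns.
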